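\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pace}{\textsf{PACE}}
\newcommand{\gale}{\textsf{GALE}}
\newcommand{\match}{\textsf{Match}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\title{\textbf{A short proof of consistency for divide and conquer clustering of large networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the main theorem of Mukherjee, Sarkar and Bickel on \gale{}, an algorithm that clusters random subgraphs of a network, aligns their labels along a spanning tree, and averages the results. The original proof rests on ten auxiliary statements. Ours needs only the lower tail bound for a binomial variable and two counting inequalities. It gives explicit constants and removes the remainder term from the error bound. We also make explicit an upper bound on the number of subgraphs that the original proof uses, and show that the theorem is false without some such bound. A proof of the companion theorem on \pace{} is included.
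\end{abstract}

\tableofcontents

\section{Glossary of notation}\label{sec:glossary}
The table lists the recurring symbols, which are defined in Sections~\ref{sec:algo} and~\ref{sec:main}.

\begin{center}
\begin{tabular}{ll}
$V_1,\dots,V_K$ & true communities, with membership matrix $Z$\\
$n_k$, $\pi_k$ & $|V_k|$ and $n_k/n$; the extreme proportions are $\pi_{\min}$, $\pi_{\max}$\\
$S_1,\dots,S_T$ & node sets of the sampled subgraphs (of size $m$, for \gale{})\\
$N_i$, $N_{ij}$ & number of sampled sets containing $i$, or both $i$ and $j$\\
$\tau$ & threshold for $N_i$ or $N_{ij}$\\
$\hat Z_\ell$ & clustering of $S_\ell$ returned by the base algorithm\\
$U_{\ell k}$ & the part of this clustering that corresponds to $V_k$\\
$B_\ell$ & misclustered nodes of $S_\ell$\\
$\M$, $\delta$ & unnormalized and normalized misclustering error\\
$q$, $\mu$, $m_1$ & $m/n$, \ $m^2\pi_{\min}/n$, \ $\lceil m^2/(2n)\rceil$
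\end{tabular}
\end{center}

\section{Introduction}\label{sec:intro}
Many accurate methods of community detection are too slow to be run on a large network. One remedy is to run them on small subgraphs and combine the answers. The obstacle is that each answer comes with its own arbitrary names for the communities.

\citet{msb} proposed two ways around this. \pace{} averages estimates of whether two nodes share a community, which do not depend on names. \gale{} passes names from one subgraph to the next through their overlap, and then averages the memberships. Their main theorem says that, with high probability, the error of \gale{} is essentially at most the mean error on the subgraphs, simultaneously for all admissible orders of alignment. This is Theorem~4.2 of the arXiv version of their paper, to which all our references and comparisons refer.

Several related methods have appeared since. \citet{csc} use subgraphs that share one common overlap. \citet{bps} cluster a single subgraph and then assign the other nodes individually. \citet{yan} compares sampling schemes for \pace{} and proves an analogous bound for core-periphery structure. We know of no proof of the theorem on \gale{} other than that of its authors. It goes through a perturbation analysis of confusion matrices, an induction on products of permutation matrices, a Bernstein inequality for hypergeometric variables \citep{gw}, and the connectivity of a random graph.

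We keep their overall plan: large overlaps give correct alignment, and averaging then preserves accuracy. Three observations let us carry it out without those tools. First, the overlap of two random subgraphs within a community is a binomial variable conditioned on an event of probability at least $(n+1)^{-2}$. Second, a union bound then shows that \emph{every} pair of subgraphs overlaps well and \emph{every} node is sampled often. So there is no connectivity question, and there are no poorly covered nodes to count. Third, if we index each estimated cluster by the community it estimates, then alignment just pairs equal indices, and no permutations need to be tracked.

Two of the ingredients are standard. The conditioning device is the one used to pass from $G(n,p)$ to $G(n,M)$, and is a crude form of Pittel's inequality \citep[Section~1.4]{jlr}. The principle that two labelings close to the truth can be correctly aligned with each other appears, for example, in \citet{gmzz} and \citet{za}. We prove what we need of both.

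Section~\ref{sec:algo} recalls the algorithms and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} compares our argument with the original one, and Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{sec:app} proves two complements on which the main proofs do not depend.

\section{The two algorithms}\label{sec:algo}
The node set $[n]$, $n\ge2$, of a possibly random network is partitioned into fixed nonempty communities $V_1,\dots,V_K$ of sizes $n_k=\pi_kn$. Let $Z_{ik}=\one_{\{i\in V_k\}}$ and $C=ZZ^\top$, and write $Z_S$ and $C^{(S)}$ for their restrictions to $S\subseteq[n]$. Both algorithms sample sets $S_1,\dots,S_T$ and run a base algorithm on each induced subgraph. The base algorithm splits $S_\ell$ into $K$ parts, some possibly empty, labeled $1,\dots,K$. We denote the resulting membership matrix by $\hat Z_\ell$.

\subsection{\pace{}: averaging over pairs of nodes}
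Here the sampling scheme is arbitrary, provided that the pairs $(S_\ell,\hat Z_\ell)$ have a common law, say that of $(S,\hat Z_S)$. Fix $m_\star\ge1$ and $\tau>0$. Put $\hat C^{(S_\ell)}=\hat Z_\ell\hat Z_\ell^\top$ if $|S_\ell|\ge m_\star$, and $\hat C^{(S_\ell)}=0$ otherwise. With $N_{ij}=\#\{\ell:i,j\in S_\ell\}$, the output is
\[
\hat C_{ij}=\frac1{N_{ij}}\sum_{\ell:\,i,j\in S_\ell}\hat C^{(S_\ell)}_{ij}\quad\text{if }N_{ij}\ge\tau,\qquad \hat C_{ij}=0\quad\text{otherwise}.
\]

\subsection{\gale{}: aligning along a tree}
Here $S_1,\dots,S_T$ are independent uniformly random $m$-subsets of $[n]$. The \emph{super-graph} $\cS_{m,T}$ has vertex set $[T]$, and joins $a\ne b$ when $|S_a\cap S_b|\ge m_1:=\lceil m^2/(2n)\rceil$.

The routine \match{} pairs the $K$ parts of one clustering with the $K$ parts of another. The sizes of their $K^2$ intersections form the confusion matrix. In each of $K$ rounds, \match{} pairs two parts, one from each clustering and both still unpaired, whose intersection is largest. Ties are broken arbitrarily. To \emph{align} the first clustering to the second is to give each of its parts the label of its partner.

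A \emph{traversal} of a spanning tree of $\cS_{m,T}$ is a walk $x_1,\dots,x_J$ on the tree, with $J\le2T$, that visits every vertex. \gale{} keeps the labels of the clustering of $S_{x_1}$. Whenever the walk reaches a new vertex $x_j$, it aligns the clustering of $S_{x_j}$ to the already aligned clustering of $S_{x_{j-1}}$. Let $\hat Z^{(\ell)}$ be the aligned membership matrices, and let $N_i=\#\{\ell:i\in S_\ell\}$. The output has rows
\[
\hat Z^{\gale}_{i\star}=\frac1{N_i}\sum_{\ell:\,i\in S_\ell}\hat Z^{(\ell)}_{i\star}\quad\text{if }N_i\ge\tau,\qquad \hat Z^{\gale}_{i\star}=0\quad\text{otherwise}.
\]
This is the version of \gale{} treated in Theorem~4.2 of \citet{msb}.

\section{Main results}\label{sec:main}
For $X\in[0,1]^{s\times K}$ and a membership matrix $Y$ of the same size, let
\[
\M(X,Y)=\min_Q\|X-YQ\|_1,\qquad \delta(X,Y)=\frac{\M(X,Y)}{s},
\]
where $Q$ ranges over permutation matrices and $\|\cdot\|_1$ is the entrywise norm. If $X$ is itself a membership matrix, then $\M$ is twice the number of misclustered nodes. For the fractional matrix $\hat Z^{\gale}$, the original proof uses both $\|\cdot\|_1$ and $\|\cdot\|_F^2$. The first is the larger, since the entries of $X-YQ$ lie in $[-1,1]$, so our bound holds for both.

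\subsection{Results on \pace{}}
The following is Theorem~4.1 of \citet{msb}, where the last term of \eqref{eq:pace2} carries an extra factor of $4$.

\begin{theorem}[Error of \pace{}]\label{thm:pace}
We have
\begin{align}
\frac{\E\|\hat C-C\|_F^2}{n^2}&\le\frac{T}{\tau n^2}\,\E\|\hat C^{(S)}-C^{(S)}\|_F^2+\pi_{\max}\max_{i,j}\P(N_{ij}<\tau),\label{eq:pace1}\\
\E\|\hat C^{(S)}-C^{(S)}\|_F^2&\le n^2\,\P(|S|<m_\star)+\E\big[|S|^2\delta(\hat Z_S,Z_S)\one_{\{|S|\ge m_\star\}}\big].\label{eq:pace2}
\end{align}
\end{theorem}

\subsection{Results on \gale{}}
Put $q=m/n$ and $\mu=m^2\pi_{\min}/n$. Thus $\mu=\min_kq^2n_k$ is the expected number of nodes of the smallest community in the overlap of two subgraphs. We state the main theorem in a form valid for all $m$ and $T$.

\begin{theorem}[Error of \gale{}]\label{thm:gale}
Let $0<\theta<1$ and $\tau=\theta Tm/n$. Suppose that, with probability at least $1-\varepsilon$, the base algorithm misclusters at most $\mu/8$ nodes of a random $m$-subgraph. Then, with probability at least
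\begin{equation}\label{eq:prob}
1-T\varepsilon-2n^3T^2e^{-\mu/8}-ne^{-(1-\theta)^2Tq/2},
\end{equation}
the super-graph is complete, and for every traversal of every one of its spanning trees,
\begin{equation}\label{eq:gale}
\delta(\hat Z^{\gale},Z)\le\frac1{\theta T}\sum_{\ell=1}^T\delta(\hat Z_\ell,Z_{S_\ell}).
\end{equation}
\end{theorem}

Substituting the parameters of \citet{msb} gives their Theorem~4.2, without the remainder $O(n^{-r})$ that they add to the right side of \eqref{eq:gale}.

\begin{cor}[The original formulation]\label{cor:gale}
Let $0<\theta<1$, $r'>0$ and $\tau=\theta Tm/n$, and let
\[
m\ge4\sqrt{\frac{(r'+3)\,n\log n}{\pi_{\min}}},\qquad \frac{2(r'+1)}{(1-\theta)^2}\,\frac{n\log n}{m}\le T\le e^{\mu/32}.
\]
Suppose that $\M(\hat Z_\ell,Z_{S_\ell})\le m_1\pi_{\min}/12$ with probability at least $1-\varepsilon$, for each $\ell$. Then the conclusion of Theorem~\ref{thm:gale} holds with probability at least $1-T\varepsilon-3n^{-r'}$.
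\end{cor}

The condition $T\le e^{\mu/32}$ allows $T$ to be any fixed power of $n$ once the constant in the bound on $m$ is large enough. The original statement displays no upper bound on $T$, but its proof uses a stronger one than ours. That proof chooses $r''$ with $KT^2n^{-r''}=O(n^{-r'})$ and applies a lemma requiring $\mu\ge20r''\log n$, which forces $T\le e^{\mu/40}$ for large $n$. Some upper bound is in fact necessary.

\begin{prop}[$T$ cannot be arbitrarily large]\label{prop:largeT}
Let $n=3s$ and $m=2s$ with $s\ge2$. Let $0<\theta<1$ and $\tau=\theta Tm/n$, and let \match{} break ties by any fixed rule based on the confusion matrix. There are a network with three equal communities and a base algorithm that never errs, such that, with probability tending to $1$ as $T\to\infty$, some traversal of some spanning tree gives $\delta(\hat Z^{\gale},Z)\ge4/9$.
\end{prop}

One more union bound lets us replace $m_1$ by $m$ in the accuracy assumption. The base algorithm may then miscluster a fraction $\pi_{\min}/24$ of its nodes, in place of a fraction of order $\pi_{\min}m/n$.

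\begin{prop}[A weaker accuracy assumption]\label{prop:weak}
Suppose that $S_b$ is independent of $(S_a,\hat Z_a)$ for $a\ne b$, as is the case when the sets are drawn independently of the network and clustered separately. Then Theorem~\ref{thm:gale} remains true with its accuracy assumption replaced by
\[
\P\big(\M(\hat Z_\ell,Z_{S_\ell})\le m\pi_{\min}/12\big)\ge1-\varepsilon\quad\text{for each }\ell,
\]
provided that $T^2(e/3)^{\mu/8}$ is subtracted from \eqref{eq:prob}.
\end{prop}

\section{Discussion}\label{sec:disc}
The table shows what becomes of the ten auxiliary statements behind Theorem~4.2 of \citet{msb}.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Task & Original proof & Present proof\\ \hline\hline
Communities in an overlap & Lemmas 7.6, B.3, B.4 & a conditioned binomial, \eqref{eq:cond}\\
Existence of a spanning tree & Lemmas 7.4, 7.5 & the super-graph is complete\\
Rarely sampled nodes & Lemma 7.3 & there are none\\
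Alignment & Lemmas 7.1, 7.2, Prop.\ 7.3 & inequality \eqref{eq:match}\\
Averaging & Prop.\ 7.4 & inequality \eqref{eq:votes}\\ \hline
\end{tabular}
\end{center}

The shorter route also avoids three steps of the original proof that would need repair. That proof treats the counts $N_i$ as independent, although they sum to $Tm$. It treats $\cS_{m,T}$ as an Erd\H{o}s--R\'enyi graph, although its edges are in general only pairwise independent: for $m=n/2$, no three sets can have all their overlaps smaller than $n/8$. Finally, it equates $\|\cdot\|_1$ with $\|\cdot\|_F^2$ for a fractional matrix.

For \pace{} there was less to simplify. Our proof of \eqref{eq:pace1} is the original convexity argument written entry by entry, and in \eqref{eq:pace2} we count pairs where the original uses matrix norms.

\section{Proofs}\label{sec:proofs}
\subsection{Results on \pace{}}
\begin{proof}[Proof of Theorem~\ref{thm:pace}]
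The square of a mean is at most the mean of the squares. Considering the cases $N_{ij}\ge\tau$ and $N_{ij}<\tau$ separately, we get
\[
(\hat C_{ij}-C_{ij})^2\le\frac1\tau\sum_{\ell:\,i,j\in S_\ell}\big(\hat C^{(S_\ell)}_{ij}-C_{ij}\big)^2+C_{ij}\one_{\{N_{ij}<\tau\}}.
\]
Sum over $i,j$ and take expectations. Since $\sum_{i,j}C_{ij}=\sum_kn_k^2\le\pi_{\max}n^2$, this gives \eqref{eq:pace1}.

The quantity $\|\hat C^{(S)}-C^{(S)}\|_F^2$ counts the ordered pairs at which two binary matrices differ, so it is at most $n^2$. If $|S|\ge m_\star$, each such pair contains one of the $|S|\delta(\hat Z_S,Z_S)/2$ misclustered nodes, and each node lies in at most $2|S|$ ordered pairs. This gives \eqref{eq:pace2}.
\end{proof}

\subsection{Results on \gale{}}
The only result we quote is Chernoff's bound \citep[Theorem~2.1]{jlr}: if $X$ is binomial and $0<\theta<1$, then
\begin{equation}\label{eq:chernoff}
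\P(X\le\theta\,\E X)\le e^{-(1-\theta)^2\E X/2}.
\end{equation}
For each $\ell$, choose by a fixed rule a permutation attaining $\M(\hat Z_\ell,Z_{S_\ell})$, and let $U_{\ell k}$ be the part of the clustering of $S_\ell$ that it assigns to $V_k$. The misclustered nodes form the set $B_\ell=\bigcup_k(U_{\ell k}\setminus V_k)$, and $2|B_\ell|=m\,\delta(\hat Z_\ell,Z_{S_\ell})$.

\begin{proof}[Proof of Theorem~\ref{thm:gale}]
\textbf{(i) Sampling.} We show that, with probability at least \eqref{eq:prob},
\begin{equation}\label{eq:good}
|B_\ell|\le\mu/8,\qquad N_i\ge\tau,\qquad |V_k\cap S_a\cap S_b|>q^2n_k/2\qquad\text{for all }\ell,\ i,\ k\text{ and }a\ne b.
\end{equation}
The first condition fails for some $\ell$ with probability at most $T\varepsilon$. Each $N_i$ is $\mathrm{Binomial}(T,q)$, so by \eqref{eq:chernoff} the second fails for some $i$ with probability at most $ne^{-(1-\theta)^2Tq/2}$.

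For the third, form independent sets $R,R'$, each by keeping every node independently with probability $q$. Conditionally on $|R|=|R'|=m$, the pair $(R,R')$ has the law of $(S_a,S_b)$. This condition has probability at least $(n+1)^{-2}$, because $m$ is the most likely of the $n+1$ possible values of $|R|$.\footnote{This is trivial for $m=n$. Otherwise $\P(|R|=j+1)/\P(|R|=j)=\frac{(n-j)m}{(j+1)(n-m)}$, which exceeds $1$ exactly when $j<m$.} As $|V_k\cap R\cap R'|$ is binomial with mean $q^2n_k\ge\mu$, \eqref{eq:chernoff} gives
\begin{equation}\label{eq:cond}
\P\big(|V_k\cap S_a\cap S_b|\le q^2n_k/2\big)\le(n+1)^2e^{-\mu/8}.
\end{equation}
Since $K\binom T2(n+1)^2\le2n^3T^2$, a union bound proves the claim.

From now on assume \eqref{eq:good}. Summing its last condition over $k$ gives $|S_a\cap S_b|>m^2/(2n)$, so the super-graph is complete.

\medskip\noindent
\textbf{(ii) Alignment.} Fix $a\ne b$ and let $D=(B_a\cup B_b)\cap S_a\cap S_b$, so that $|D|\le\mu/4$. A node of $V_k\cap S_a\cap S_b$ outside $D$ lies in both $U_{ak}$ and $U_{bk}$. Since $|V_k\cap S_a\cap S_b|>\mu/2$, we have, for all $k$ and all $j\ne j'$,
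\begin{equation}\label{eq:match}
|U_{aj}\cap U_{bj'}|\le|D|<|V_k\cap S_a\cap S_b|-|D|\le|U_{ak}\cap U_{bk}|.
\end{equation}
So in every round \match{} pairs some $U_{ak}$ with $U_{bk}$, whatever labels these parts carry. Along any traversal, therefore, each $U_{\ell k}$ receives the label of $U_{x_1k}$. Renaming the labels globally does not change $\delta$, so we may call this label $k$.

\medskip\noindent
\textbf{(iii) Averaging.} Row $i$ of $\hat Z^{\gale}$ is now the mean of $N_i\ge\tau$ rows $\hat Z^{(\ell)}_{i\star}$. Such a row equals $Z_{i\star}$ unless $i\in B_\ell$, in which case the two are at $\ell_1$ distance $2$. Hence
\begin{equation}\label{eq:votes}
\delta(\hat Z^{\gale},Z)\le\frac1n\sum_{i=1}^n\frac{2\,\#\{\ell:i\in B_\ell\}}{\tau}=\frac{1}{n\tau}\sum_{\ell=1}^T2|B_\ell|=\frac1{\theta T}\sum_{\ell=1}^T\delta(\hat Z_\ell,Z_{S_\ell}).
\end{equation}
The event \eqref{eq:good} involves no tree or traversal, so this holds for all of them at once.
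\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gale}]
We have $\mu\ge16(r'+3)\log n$. In particular $m^2\ge n$, so $m_1\le m^2/n$ and $m_1\pi_{\min}/12\le\mu/12$. Thus Theorem~\ref{thm:gale} applies. The two bounds on $T$ give
\[
2n^3T^2e^{-\mu/8}\le2n^3e^{-\mu/16}\le2n^{-r'},\qquad ne^{-(1-\theta)^2Tq/2}\le n^{-r'}.\qedhere
\]
\end{proof}

\appendix
\section{Proofs of the two complements}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:largeT}]
Let the network consist of disjoint cliques $V_1,V_2,V_3$ of size $s$. The base algorithm returns the connected components of its subgraph, with an empty part added if needed, and labels the three parts by a fresh uniformly random permutation. Any two sampled sets share at least $s\ge\lceil2s/3\rceil=m_1$ nodes, so the super-graph is complete.

Suppose that $S_a=V_1\cup V_2$, with $V_1,V_2$ labeled $1,2$, and that $S_b=V_1\cup V_3$, with $V_1$ labeled $1$. Their confusion matrix is $\mathrm{diag}(s,0,0)$ whether $V_3$ is labeled $2$ or $3$. For one of these two choices, aligning $b$ to $a$ therefore gives $V_3$ the label $2$. With probability tending to $1$, the sample contains such indices $a$ and $b$. Join $a$ to $b$, attach the other odd indices to $a$ and the other even indices to $b$, and traverse this tree depth first from $a$.

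If the set at a leaf meets all three communities, then two of its parts are paired through nonempty intersections, and the third pairing is forced. Its parts in $V_1,V_2,V_3$ thus get the labels $1,2,3$ if the leaf is attached to $a$, and $1,3,2$ if it is attached to $b$.

Fix $i\in V_2\cup V_3$. Of the $\binom{3s-1}{2s-1}\ge10$ possible sets containing $i$, only two miss a community. Apply the law of large numbers to the odd and the even indices separately. With probability tending to $1$, we get $N_i\ge\tau$, and the second and third entries of $\hat Z^{\gale}_{i\star}$ are both at least $\frac12\cdot\frac45-o(1)>\frac13$. Such a probability vector is at $\ell_1$ distance at least $2/3$ from every standard basis vector. There are $2n/3$ such rows, so $\delta(\hat Z^{\gale},Z)\ge4/9$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The proof of Theorem~\ref{thm:gale} used $|B_\ell|\le\mu/8$ only to obtain $|D|\le\mu/4$. For this it is enough that $|B_a\cap S_b|<t:=\lceil\mu/8\rceil$ for all ordered pairs $a\ne b$.

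Outside an event of probability at most $T\varepsilon$, every $B_a$ has size at most $m\pi_{\min}/24$, so that $q|B_a|\le\mu/24\le t/3$. Fix $a\ne b$ and condition on $B_a$ alone, taking a value of such a size. By independence $S_b$ is still uniform, so it contains any given $t$ nodes with probability at most $q^t$. Hence
\[
\P\big(|B_a\cap S_b|\ge t\mid B_a\big)\le\binom{|B_a|}{t}q^t\le\Big(\frac{e\,q|B_a|}{t}\Big)^t\le(e/3)^{\mu/8}.
\]
A union bound over the ordered pairs completes the proof.
\end{proof}

\end{document}
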